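# Hierarchical Federated Learning with Long Aggregation Intervals: Exact Stability Region and Quantization Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical federated learning saves communication by aggregating rarely and by quantizing every upload. Existing guarantees for this combination require the step size to shrink with the product of the aggregation intervals. In this paper, we determine when that requirement can be removed for smooth convex losses, in regular hierarchies of any depth. The answer is an explicit nonlinear recursion in the quantization variances. Inside the region that it defines, Hier-Local-QSGD admits the ordinary step size $1/L$ for all sufficiently long intervals. Outside the region and its boundary, we construct a strongly convex loss and admissible quantizers for which the cloud model diverges geometrically in every realization. The recursion shows that the levels share one quantization budget. The ratios of quantization variance to fan-in must sum to less than $2\ln 2-1$, however deep the hierarchy is, and this constant is optimal.

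## I. Introduction

In federated learning (FL) [2], clients train on their own data and a server combines their models. Hierarchical FL places edge servers between the clients and the cloud, so that most aggregations use short links. Liu, Zhang, Song and Letaief [1] added quantization to both uplinks. In their algorithm, Hier-Local-QSGD, a client uploads after $\tau_1$ local steps and an edge server uploads after $\tau_2$ edge aggregations.

The convergence theorem of [1] needs a condition that implies $\eta L\tau_1\tau_2\le 1$, where $\eta$ is the step size and $L$ is the smoothness constant. The guarantee for a whole cloud round is then no better than that for one gradient step. Without quantization, this restriction is unnecessary for convex losses and IID data. It is therefore natural to ask how much quantization a hierarchy can tolerate once the restriction is dropped.

One might expect each level to have its own tolerance, since the errors made below different servers are independent and are later averaged. We show that this expectation fails. A convex loss can turn those independent errors into displacements in a common direction, which enlarge the input of the next quantizer. For $s$ edge servers with $m$ clients each and variance parameters $q_1,q_2$, the resulting stability region is

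$$
\frac{q_1}{m}<\frac14,\qquad \frac{q_2}{s}\left(1+\frac{1}{\sqrt{1-4q_1/m}}\right)^{2}<1. \tag{1}
$$

### A. Related Works

Quantized local SGD with one server was analyzed in [3], [4]. The analysis of [1] covers two aggregation levels, and Azimi-Abarghouyi and Fischione [5] extended it to any depth. Their condition likewise implies $\eta L\prod_i\tau_i\le1$. These two hierarchical analyses are the closest to ours, and neither shows that its condition is necessary.

Without quantization, sharp convex rates allowing $\eta$ of order $1/L$ are known [6], [7]. Khaled et al. [8] allow such steps when the server learning rate is at most one. The lower bounds in [9], [10] limit the speed of broad classes of compressed methods, but do not locate the stability boundary of a given method.

We borrow several ideas. Our last-iterate estimates use the suffix averages of Shamir and Zhang [11]. Our potential is a variant of the Moreau envelope, used as a potential in [12]. Convex gradient flows that rotate a point with little loss of norm go back to Baillon [13]. Rotation by many small projections appears in [14], and smooth convex functions are built from nested convex sets in [15].

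### B. Contributions

- We obtain the stability region of Hier-Local-QSGD for long intervals at every depth, with a convergence bound inside it and a divergent example outside it.
- We show that the two design guidelines of [1], on aggregation frequency and on edge-client association, do not extend to long intervals with a fixed step size.
- We prove that the total quantization budget of a hierarchy is below $2\ln2-1$, and that deep hierarchies approach this value.

To our knowledge, the exact interaction between quantizers at different levels has not been determined before.

Section II describes the system. Section III states the main results and derives them from key lemmas. Section IV computes the budget. The lemmas are proved in the appendix.

## II. System Description

### A. Learning Problem

There are $n$ clients with IID data and a common loss $f:\mathbb R^d\to\mathbb R$. We write $x^*$ for a minimizer, $f^*=f(x^*)$ and $R=\|x_0-x^*\|$.

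### B. Training Algorithm

The nodes form a tree with the clients at level $0$ and the cloud at level $D$. Each server gives its children $c$ positive weights $w_c$ that sum to one. The hierarchy is *regular* if every level-$i$ server has $m_i$ children of weight $1/m_i$.

A level-$0$ *round* is one SGD step of size $\eta$. A *phase* of a level-$i$ node consists of $\tau_{i+1}$ level-$i$ rounds. In a level-$i$ round with $i\ge1$, a server sends its model $y$ to its children. Child $c$ runs one phase from $y$ and obtains $y^c$. The server then moves to

$$
y+\sum_c w_c\,Q_i(y^c-y).
$$

The cloud model after $k$ rounds is $x_k$. Put $T_i=\tau_1\cdots\tau_i$ and $T=T_D$. The case $D=2$ is the algorithm of [1].

We also use a virtual model, called the *anchor*. A client's anchor is its model. A server's anchor after a round is the weighted average of its children's final anchors. Thus the cloud anchor $p_k$ is the average of all client models just before the last uploads.

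## III. Stability Analysis

We use the assumptions of [1], together with convexity. All gradient evaluations and quantizer calls use independent randomness.

**Assumption 1 (Loss).** The function $f$ is convex and $L$-smooth, and has a minimizer.

**Assumption 2 (Gradients).** The stochastic gradients are unbiased for $\nabla f$, with variance at most $\sigma^2$.

**Assumption 3 (Quantizers).** For all $u$, $\mathbb E Q_i(u)=u$ and $\mathbb E\|Q_i(u)-u\|^2\le q_i\|u\|^2$.

### A. Challenges of the Analysis

1. *Smoothness cannot pay for quantization.* Charging $L$ times the noise variance to the loss brings back the restriction $\eta LT=O(1)$.
2. *No constant factor can be lost.* The estimate for one level is the input to the next, so any slack moves the boundary.
3. *The example must defeat averaging.* Its quantization errors are independent and centered, but their effects must add up coherently.

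### B. Main Results and Discussions

For a regular hierarchy, let $b_i=q_i/m_i$. Starting from $\alpha_0=1$, define

$$
\Gamma_i=b_i(1+\alpha_{i-1})^2,\qquad \alpha_i=\frac{\alpha_{i-1}}{\sqrt{1-\Gamma_i}}, \tag{2}
$$

and stop if some $\Gamma_i\ge1$. The hierarchy is *subcritical* if all $\Gamma_i<1$. It is *critical* if the recursion reaches level $D$ and $\Gamma_D=1$. Otherwise it is *supercritical*. For $D=2$, subcriticality is condition (1).

Here $\alpha_i$ is the factor by which a level-$i$ phase can magnify an initial error. An error of norm one can cause an upload of norm $1+\alpha_{i-1}$, whose quantization creates a new error of variance $\Gamma_i$. Repetition gives the series $1+\Gamma_i+\Gamma_i^2+\cdots$.

**Theorem 1 (Convergence).** Suppose the hierarchy is subcritical and Assumptions 1–3 hold. There is a constant $C$, depending only on $b_1,\dots,b_D$, such that for all $\eta\le1/L$, $\tau_1\ge1$, $\tau_2,\dots,\tau_D\ge C$ and $K\ge1$,

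$$
\mathbb E f(p_K)-f^*+\frac{\mathbb E\|x_K-p_K\|^2}{\eta T}
\le C\left[\frac{R^2}{\eta TK}+\eta\sigma^2(1+\ln K)\prod_{i=1}^D(1+\ln\tau_i)\right]. \tag{3}
$$

**Theorem 2 (Divergence).** Suppose the hierarchy is supercritical and $q_D>0$. There are $C$, $d$ and $\rho>1$, depending only on the tree and $q_1,\dots,q_D$, with the following property. Whenever

$$
\eta\le1/L,\qquad \eta L\tau_1\ge C,\qquad \tau_2,\dots,\tau_D\ge C,
$$

there are a strongly convex $L$-smooth loss on $\mathbb R^d$, quantizers satisfying Assumption 3, and an initial model such that, with exact gradients,

$$
\|x_k-x^*\|\ge\rho^k/2
$$

for every $k$ and every realization of the quantizers.

**Remark 1 (Cloud models).** The difference $x_k-p_k$ is a weighted sum of the errors in the last uploads. It is centered given $p_k$ and the earlier rounds, so these differences are uncorrelated across $k$. Smoothness gives $f(p+\zeta)-f^*\le2(f(p)-f^*)+L\|\zeta\|^2$. Let $\bar x_K$ be the mean of the $x_k$ with $K/2<k\le K$. For $\sigma=0$ and $\eta=1/L$, (3) yields

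$$
\mathbb Ef(x_K)-f^*=O\!\left(\frac{LR^2}{K}\right),\qquad
\mathbb Ef(\bar x_K)-f^*=O\!\left(\frac{LR^2}{TK}+\frac{LR^2}{K^2}\right).
$$

In comparison, the restriction $\eta LT\le1$ keeps the term $R^2/(\eta TK)$ at or above $LR^2/K$. The improvement concerns this term: the noise term in (3) has no speed-up in $n$.

**Remark 2 (Irregular trees).** Our proofs allow arbitrary weights. Theorem 1 holds with $b_i=q_i\max w_c$, the maximum being over the children of level-$i$ servers. For Theorem 2, set $\alpha_c=1$ at clients, and at a level-$i$ server $v$ set

$$
\Gamma_v=q_i\sum_cw_c^2(1+\alpha_c)^2,\qquad
\alpha_v=\frac{\sum_cw_c\alpha_c}{\sqrt{1-\Gamma_v}}. \tag{4}
$$

Its conclusion holds if $\Gamma_v<1$ below the cloud and $\Gamma_{\rm cloud}>1$. The two conditions are claimed to match only on regular trees.

**Remark 3 (Quadratics have no shared budget).** Let $f$ be a convex quadratic with $x^*=0$, and let $\sigma=0$ and $\eta\le1/L$. Let $\Phi$ be the matrix of $T_i$ gradient steps, and put

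$$
V(y)=\|y\|^2-\|\Phi y\|^2\ge\|\Phi y-y\|^2.
$$

Suppose each child's phase returns $\Phi y$ plus centered noise of variance at most $g_{i-1}V(y)$, where $g_0=0$. A level-$i$ round then does the same with $g_i=g_{i-1}/m_i+b_i(1+g_{i-1})$. Its output satisfies

$$
\mathbb E\|y^+\|^2\le\|y\|^2-(1-g_i)V(y).
$$

If $g_i\le1$, summing over rounds and using $\mathbb EV(y_j)\ge V(\Phi^jy_0)$ shows that a level-$i$ phase has the assumed property with constant $g_i$.

When all $m_i\ge2$ and $b_i\le1/5$, induction gives $g_i\le2/3$. Hence $\sum_k\mathbb EV(x_k)<\infty$, and the algorithm converges at every depth. For general convex losses, $b_1=b_2=1/5$ is already supercritical, although either quantizer alone is subcritical.

**Remark 4 (Convexity is needed).** Let $q_D>0$, $\beta=\min\{1/2,b_D/4\}$ and $g=(1-\beta)/(\eta T)$. Let $f'$ be 1-periodic and equal to $-g$, plus a symmetric tent of height $2g/\beta$ on $[1-\beta,1]$. Then $f$ is bounded, and it is $L$-smooth once $\eta LT\ge4/\beta^2$.

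From an integer, $T$ gradient steps move by exactly $1-\beta$. On this input, let $Q_D$ add $\beta-m_DX$ with $X\sim\mathrm{Bernoulli}(\beta/m_D)$. This error is centered, with variance at most $m_D\beta\le q_D(1-\beta)^2$. Let all other quantization be exact. From $x_0=0$, every $x_k$ is an integer, so $|f'(x_k)|=g$ forever.

### C. Consequences for System Design Guidelines

The guidelines of [1] are derived under its step-size condition. The following examples show that they depend on it.

*1) Coarse quantization does not permit long intervals.* A larger $\tau_1$ is recommended in [1] when $q_1>m-1$. For $m\ge2$, this means $b_1>1/2$, which is supercritical. For any $q_2>0$, divergence becomes possible once $\eta L\tau_1$ and $\tau_2$ exceed a constant.

*2) The association can decide convergence, even for IID data.* Take $20$ clients, two edge servers, $q_1=1$ and $q_2=0.1$, with weights proportional to client counts. The association $(10,10)$ has $\Gamma_1=0.4$ and $\Gamma_2<0.27$, so Theorem 1 applies. For $(18,2)$, use a client quantizer with variance parameter just below $1/2$, which is admissible. The gain (4) of the small cell is then arbitrarily large, and Remark 2 gives divergence.

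### D. Proof of Convergence

We identify an inequality whose form is preserved from one level to the next. Consider a phase that starts from $y$ and returns a model $y'$ and an anchor $p'$. It has *profile* $(\alpha,h,\lambda,\varepsilon)$ if $\alpha\ge1$, $\varepsilon\ge0$, $0<\lambda\le h/(1+\alpha)$, and for all $y,r,p$,

$$
\begin{aligned}
\mathbb E\|y'-r\|^2\le{}&\|y-r\|^2+h\,(f(r)-F+\varepsilon)\\
&+(\alpha^2-1)\left[\|y-p\|^2+\lambda(f(p)-F)\right],
\end{aligned} \tag{5}
$$

where $F=\mathbb E\left[f(p')+\|y'-p'\|^2/\lambda\right]$.

The two reference points have different roles. The distance to $r$ telescopes over rounds. Only the distance to $p$ is magnified, and $p$ can be chosen afresh in each round.

**Lemma 1 (Client phase).** If $\eta\le1/L$, a client's phase has profile $\left(1,\,2\eta\tau_1,\,\eta\tau_1,\,\eta\sigma^2(1+\ln\tau_1)\right)$.

**Lemma 2 (One more level).** Suppose the phases of a server's children have profile $(\alpha,h,\lambda,\varepsilon)$. Suppose their quantizer has parameter $q$, with $qw_c\le b$ for all $c$, and $\Gamma=b(1+\alpha)^2<1$. Put

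$$
\mu=\frac{h+(\alpha^2-1)\lambda}{\alpha(1+\alpha)}\in[\lambda,h/2].
$$

Let $y_J,p_J$ be the server's model and anchor after $J$ rounds from $y_0$.

(a) For all $J\ge1$,

$$
\mathbb E\left[f(p_J)+\frac{\|y_J-p_J\|^2}{\mu}\right]-f^*\le C\left[\frac{\|y_0-x^*\|^2}{Jh}+\varepsilon(1+\ln J)\right].
$$

(b) If $\alpha'>\alpha/\sqrt{1-\Gamma}$ and $J\ge C$, the $J$ rounds have profile $(\alpha',Jh,\mu,C\varepsilon(1+\ln J))$.

The constants depend only on $\alpha$, $b$ and, in (b), $\alpha'$.

*Proof of Theorem 1.* By continuity of (2), there are $\alpha_0'=1,\alpha'_1,\dots,\alpha'_{D}$ such that

$$
\Gamma_i':=b_i(1+\alpha'_{i-1})^2<1,\qquad \alpha_i'>\alpha'_{i-1}/\sqrt{1-\Gamma_i'}.
$$

Start from Lemma 1 and apply Lemma 2(b) at levels $1,\dots,D-1$. The cloud's children then have a profile with $\alpha=\alpha'_{D-1}$, $h=2\eta T$ and $\varepsilon\le C\eta\sigma^2\prod_i(1+\ln\tau_i)$. Lemma 2(a), with $J=K$ and $\mu\le\eta T$, gives (3). ∎

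### E. Proof of Divergence

The first lemma lets gradient descent carry out a prescribed list of projections.

**Lemma 3 (Separated time scales).** Let $\mathcal K_1\supset\mathcal K_2\supset\cdots$ be finitely many closed convex cones, with projections $P_l$. Let $\eta L\le1$, $B\ge2$, $t_1\ge B^2/(\eta L)$ and $t_{l+1}\ge B^2t_l$. Then

$$
f(x)=\frac{B}{2\eta}\sum_l\frac{\operatorname{dist}(x,\mathcal K_l)^2}{t_l} \tag{6}
$$

is convex and $L$-smooth. Its gradient step $\mathsf G$ is nonexpansive and fixes $0$. For every integer $t\in[t_l/2,t_l]$,

$$
\|\mathsf G^tx-P_l\cdots P_1x\|\le 6l\,\|x\|/B.
$$

The second lemma supplies centered noise whose norm lies almost entirely in its negative part. Write $\|z\|_-$ for the norm of the negative part of $z$. Let $\xi=\mathbf 1/N-e_I\in\mathbb R^N$, where $e_I$ is a uniformly random coordinate vector. Then $\mathbb E\xi=0$ and $\|\xi\|\le1$.

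**Lemma 4 (One-sided noise).** Let $z=\sum_ca_c\xi_c$ have at most $n$ terms, with $a_c\ge0$ and each $\xi_c$ a possible value of $\xi$. Then $\|z\|_-\ge(1-n/N)\|a\|$ and $\|z\|\le\sqrt n\,\|a\|$.

*Parameters.* Assumption 3 allows us to decrease any $q_i$. If (2) stops at a level $i<D$, decrease $q_i$ until $\Gamma_i$ is just below one, and set $q_{i+1},\dots,q_{D-1}$ to zero. Then $\alpha_{D-1}$ is as large as we wish. Since $q_D>0$, it suffices to treat the situation of Remark 2.

For $\chi\in[1/2,1)$ and an integer $H\ge1$, set $\hat\alpha_c=\chi$ at clients. At a level-$i$ server, set

$$
\hat\Gamma_v=\chi^2q_i\sum_cw_c^2(1+\hat\alpha_c)^2,\qquad
\hat\alpha_v=\chi\Big(\sum_cw_c\hat\alpha_c\Big)\Big(\sum_{j=0}^H\hat\Gamma_v^{\,j}\Big)^{1/2}.
$$

As $\chi\to1$ and $H\to\infty$, induction on the level gives $\hat\Gamma_v\to\Gamma_v$. Fix $\chi,H$ so that $\rho:=\chi\hat\Gamma_{\rm cloud}^{1/2}>1$. Fix integers $N\ge n/(1-\chi)$ and $M\ge3$ with $\cos^M(\pi/M)\ge\chi$.

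*The space.* A level-$0$ *block* is a plane with a distinguished unit vector, its *head*. A level-$i$ block is an orthogonal sum of level-$(i-1)$ blocks, arranged in layers. Layer $0$ has one sub-block, whose head is the head of the whole block. Each of the layers $1,\dots,H$ has $N$ sub-blocks.

A *group* is an orthogonal sum of $N$ level-$(D-1)$ blocks. The space consists of groups $0,\dots,W-1$ and one further coordinate, the *clock*. The numbers $B$ and $W\ge2$ are chosen below.

*The loss.* We define $DM+1$ nested cones. All but the last leave the clock free.

- For $1\le j\le M$, the cone $\mathcal K_j$ restricts each plane to the wedge of polar angles $[0,\pi(1-j/M)]$, measured from its head.
- For $1\le i<D$ and $1\le j\le M$, the cone $\mathcal K_{iM+j}$ restricts each level-$i$ block to the nonnegative combinations of its sub-blocks' heads that make an angle of at most $\frac\pi2(1-j/M)$ with its own head.
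- The last cone is $\{0\}$.

Set $t_{iM-j}=T_iB^{-2j}$ for $1\le i\le D$ and $0\le j<M$, and set $t_{DM+1}=B^2T$. Take $C=\max\{B^{2M},2H+2\}$. The hypotheses of Theorem 2 then imply those of Lemma 3. The last cone makes (6) strongly convex, with $x^*=0$. Gradient steps act separately on each group and on the clock.

Put $\Pi_i=P_{(i+1)M}\cdots P_1$. This map acts separately on level-$i$ blocks. By Lemma 3, it approximates any run of between $T_{i+1}/2$ and $T_{i+1}$ gradient steps.

*The quantizers.* Start the clock at $1$ and never perturb it. After $t$ steps it equals $\vartheta^t$, for a fixed $\vartheta\in(0,1)$. An upload from a level-$i$ round that began at step $t$ has clock coordinate $\vartheta^t(\vartheta^{T_i}-1)$. Thus a fixed quantizer can read the time from its input. On inputs that encode no valid time, it acts as the identity.

Number rounds from zero. In cloud round $k$, group $k\bmod W$ is *active*. Let $j_i$ be the index of the current level-$i$ round within its phase.

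- For $i<D$, the quantizer $Q_i$ is the identity unless $j_i<H$ and $j_{i+1},\dots,j_{D-1}\le H$. In that case it perturbs each level-$i$ block of the active group. If $u$ is the part of its input in the block, it adds $\sqrt{q_i}\,\|u\|\xi$ along the $N$ heads of layer $j_i+1$.
- The quantizer $Q_D$ adds $\sqrt{q_D}\,\|u\|\xi$ along the $N$ heads of the next group, where $u$ is the part of its input in the active group.

Distinct blocks of one level are orthogonal, so Assumption 3 holds.

*Real and ideal phases.* Call a level-$i$ phase *live* if $j_{i+1},\dots,j_{D-1}\le H$. Phases of the cloud's children are always live. A client's phase is a run of $T_1$ gradient steps. For $i\ge1$, a live phase has $H+1$ rounds in which the children run live phases. They are followed by an unperturbed run of $(\tau_{i+1}-H-1)T_i\in[T_{i+1}/2,T_{i+1}]$ gradient steps.

Fix all values of $\xi$. A live phase of node $v$ is then a map $\mathcal E_v$ on the active group. Define the *ideal* map $\mathcal E_v^0$ by replacing each run with the corresponding $\Pi_i$.

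Both maps are built from runs or projections, linear combinations, and the maps $u\mapsto\|u\|\xi$. These operations fix zero. Their number and their Lipschitz constants are bounded independently of $B$, $W$, the intervals and the realization. Replacing the runs one at a time and using Lemma 3 gives a constant $C_1$, independent of the same quantities, such that

$$
\mathcal E_v\text{ is }C_1\text{-Lipschitz},\qquad
\|\mathcal E_vy-\mathcal E_v^0y\|\le C_1\|y\|/B. \tag{7}
$$

**Lemma 5 (Gain of a block).** Let $v$ have level $i<D$. In every realization, $\mathcal E_v^0$ acts separately on level-$i$ blocks. In a block with head $e$, and for $a\ge0$, it fixes $ae$ and maps $-ae$ to $a'e$ with $a'\ge\hat\alpha_va$.

*Proof of Theorem 2.* Apart from the clock, start from $z_0=-e$, where $e$ is one of the $N$ heads of group $0$. At the start of round $k$, write the content of the active group as $z_k+o_k$. For $k\ge1$, $z_k$ is the noise just added by $Q_D$ and $o_k$ is the older content. Also $o_0=0$. Put $r_k=\|z_k\|_-$. We prove by induction that

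$$
\|z_k\|\le2\sqrt n\,r_k,\qquad \|o_k\|\le r_k/B,\qquad r_{k+1}\ge\rho r_k. \tag{8}
$$

Assume the first two bounds at $k$. By Lemma 5 and (7), the update $u_c$ of child $c$ in the active group satisfies

$$
\|u_c\|\ge(1+\hat\alpha_c)r_k-\frac{2\sqrt n\,C_1+C_1+1}{B}\,r_k\ge\chi(1+\hat\alpha_c)r_k,
$$

once $B$ is fixed large enough. Apply Lemma 4 with $a_c=w_c\sqrt{q_D}\,\|u_c\|$. It gives $r_{k+1}\ge\chi\|a\|\ge\rho r_k$ and $\|z_{k+1}\|\le2\sqrt n\,r_{k+1}$.

If $k+1<W$, then $o_{k+1}=0$. Otherwise, the next group was last active in round $k+1-W$. Its old content has since undergone only gradient steps, which do not increase its norm. Hence

$$
\|o_{k+1}\|\le C_1(2\sqrt n+1)\,r_{k+1-W}\le C_1(2\sqrt n+1)\rho^{-W}r_{k+1}\le r_{k+1}/B,
$$

once $W$ is fixed large enough. This proves (8), and so $\|x_k\|\ge r_k/2\ge\rho^k/2$. ∎

## IV. Quantization Budget of a Hierarchy

We now use the stability region to find how much quantization a regular hierarchy can carry in total.

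**Theorem 3.** If $\sum_ib_i<1/4$, the hierarchy is subcritical. Every subcritical hierarchy satisfies

$$
\sum_{i=1}^D\frac{q_i}{m_i}<2\ln2-1\approx0.386,
$$

and the supremum of this sum over subcritical hierarchies of all depths is $2\ln2-1$.

*Proof.* With $\theta_i=1/\alpha_i$, recursion (2) reads

$$
\theta_i^2=\theta_{i-1}^2-b_i(1+\theta_{i-1})^2,\qquad\theta_0=1.
$$

Subcriticality means that every right-hand side is positive. Each step subtracts at most $4b_i$, which proves the first claim.

Subcritical vectors $(b_i)$ correspond exactly to sequences $1=\theta_0\ge\dots\ge\theta_D>0$. For such a sequence,

$$
\sum_ib_i=\sum_i\frac{\theta_{i-1}^2-\theta_i^2}{(1+\theta_{i-1})^2}
\le\int_{\theta_D}^1\frac{2t\,dt}{(1+t)^2}<\int_0^1\frac{2t\,dt}{(1+t)^2}=2\ln2-1.
$$

For $\theta_i=1-i/(D+1)$, the sum tends to the full integral as $D\to\infty$. ∎

A designer who uses the same ratio $q_i/m_i$ at all $D$ levels must therefore keep it below $0.387/D$ to retain a worst-case guarantee for long intervals.

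## V. Conclusions

This paper determined when the step-size condition of Hier-Local-QSGD can be removed for convex losses and long aggregation intervals. For regular hierarchies with a quantized cloud uplink, the convergence and divergence results leave only the critical surface $\Gamma_D=1$ undecided. The divergent quantizers are chosen adversarially within Assumption 3, so a particular scheme such as random sparsification may have a larger stability region. Finding that region, and the exact region for irregular trees, remains open.

## Appendix: Proofs of Key Lemmas

We use the following form of the argument in [11]. For real $a_1,\dots,a_J$ and $\nu,\delta\ge0$, put

$$
S_i=\frac{a_i+\dots+a_J+\nu a_J}{J-i+1+\nu}.
$$

Then

$$
S_{i+1}\le a_i+\delta\ \text{ for }1\le i<J
\quad\Longrightarrow\quad
a_J\le S_i+\delta\ln J\ \text{ for }1\le i\le J. \tag{9}
$$

Indeed, $S_i$ is a convex combination of $S_{i+1}$ and $a_i$, with weight at most $1/(J-i+1)$ on $a_i$. So $S_{i+1}\le S_i+\delta/(J-i+1)$. Sum these inequalities and use $S_J=a_J$.

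### Lemma 1

Let $y^+=y-\eta(\nabla f(y)+\zeta)$ be an SGD step. Convexity and smoothness give

$$
f(y^+)-f(r)\le\langle\nabla f(y),y^+-r\rangle+\frac{\|y^+-y\|^2}{2\eta}.
$$

Substituting $\eta\nabla f(y)=y-y^+-\eta\zeta$, we obtain

$$
2\eta(f(y^+)-f(r))\le\|y-r\|^2-\|y^+-r\|^2-2\eta\langle\zeta,y^+-r\rangle.
$$

If $r$ is determined before the step, the last term has mean at most $2\eta^2\sigma^2$.

Let $y_0,\dots,y_{\tau_1}$ be the iterates, and put $a_t=\mathbb Ef(y_t)$ and $\nu=0$. Summing from step $i$ with $r=y_i$ gives $S_{i+1}\le a_i+\eta\sigma^2$. Summing from step $0$ with a fixed $r$ gives

$$
\mathbb E\|y_{\tau_1}-r\|^2\le\|y_0-r\|^2+2\eta\tau_1\left(f(r)-S_1+\eta\sigma^2\right).
$$

By (9), $S_1\ge a_{\tau_1}-\eta\sigma^2\ln\tau_1$. This proves (5) with $\alpha=1$. ∎

### Lemma 2

Replacing $(f,\lambda,\varepsilon)$ by $(hf,\lambda/h,h\varepsilon)$, we may assume $h=1$. Then $\lambda\le\mu\le1/2$ and $\alpha(1+\alpha)\mu\ge1$. Implied constants depend only on $\alpha,b,\alpha'$.

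Fix $p$, and set $p_0=p$, $F_0=f(p)$ and $Z_0=\|y_0-p\|^2$. Let $y_j^c,p_j^c$ be the model and anchor of child $c$ in round $j\ge1$. Put

$$
F_j=\sum_cw_c\,\mathbb E\left[f(p_j^c)+\frac{\|y_j^c-p_j^c\|^2}{\lambda}\right],\qquad
Z_j=b\sum_cw_c\,\mathbb E\|y_j^c-y_{j-1}\|^2.
$$

Define also

$$
G_j=F_j+Z_j/\mu,\qquad d_j=G_{j-1}-G_j+\varepsilon,\qquad \kappa=\frac{\Gamma}{1-\Gamma}.
$$

The averaged quantization error in round $j$ is conditionally centered and has variance at most $Z_j$. Jensen's inequality gives

$$
\mathbb E\left[\|y_j-p_j\|^2+tf(p_j)\right]\le Z_j+tF_j\qquad(t\ge\lambda,\ j\ge0). \tag{10}
$$

*Step 1: the decrease of $G_j$ controls the noise.* Apply (5) conditionally on the past with $r=p=p_{j-1}$. Combine it with

$$
\|y'-y\|^2\le(1+\alpha)\|y-p\|^2+(1+1/\alpha)\|y'-p\|^2
$$

and with (10) for $t=\mu$. This gives

$$
\sum_cw_c\,\mathbb E\|y_j^c-y_{j-1}\|^2\le(1+\alpha)^2\mu X_j,\qquad X_j:=G_{j-1}-F_j+\varepsilon.
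$$

So $X_j\ge0$ and $Z_j/\mu\le\Gamma X_j$. Since $d_j=X_j-Z_j/\mu$,

$$
d_j\ge0,\qquad Z_j/\mu\le\kappa d_j\qquad(j\ge1). \tag{11}
$$

*Step 2: telescoping.* Let $r$ be determined by the first $i$ rounds, where $0\le i<J$. For $j>i$, use (5) with $p=p_{j-1}$ and (10) with $t=\lambda$:

$$
\begin{aligned}
\mathbb E\|y_j-r\|^2\le{}&\mathbb E\|y_{j-1}-r\|^2+\mathbb Ef(r)-F_j+\varepsilon\\
&+(\alpha^2-1)\left[Z_{j-1}+\lambda(F_{j-1}-F_j)\right]+Z_j.
\end{aligned}
$$

Sum over $i<j\le J$ and use $Z_J+\lambda F_J\ge\lambda G_J$:

$$
\begin{aligned}
\mathbb E\|y_J-r\|^2\le{}&\mathbb E\|y_i-r\|^2+\sum_{j>i}\left(\mathbb Ef(r)-F_j+\varepsilon\right)\\
&+(\alpha^2-1)\left[Z_i+\lambda(F_i-G_J)\right]+\alpha^2\sum_{j>i}Z_j.
\end{aligned} \tag{12}
$$

*Step 3: the last iterate.* Put $\kappa'=\kappa(1+\alpha^2\mu)$ and $\nu=(\alpha^2-1)\lambda+\kappa'=O(1)$. By (11), $-F_j+\alpha^2Z_j\le-G_j+\kappa'd_j$. Moreover,

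$$
\sum_{j>i}d_j=F_i+Z_i/\mu-G_J+(J-i)\varepsilon.
$$

Take $r=p_i$ in (12), drop the left-hand side, and use (10) with $t=J-i$. We obtain

$$
\sum_{j>i}G_j+\nu G_J\le(J-i+\nu)F_i+(\alpha^2\mu+\kappa')\frac{Z_i}{\mu}+(J-i)(1+\kappa')\varepsilon.
$$

The definition of $\mu$ gives $\alpha^2\mu+\kappa'\le1+\nu$. Hence the suffix averages of $G_1,\dots,G_J$ satisfy

$$
S_{i+1}\le F_i+\omega_i\frac{Z_i}{\mu}+(1+\nu)\varepsilon,\qquad \omega_i:=\frac{1+\nu}{J-i+\nu}\le1.
$$

In particular, (9) applies with $\delta=(1+\nu)\varepsilon$. With $\bar\varepsilon=(1+\nu)(1+\ln J)\varepsilon$, it yields

$$
G_J-F_i\le\omega_iZ_i/\mu+\bar\varepsilon\qquad(0\le i<J). \tag{13}
$$

This also holds for $i=J$ if we set $\omega_J=1$. Taking $i=0$ and $p=x^*$, and using (10) with $t=\mu$, proves (a).

*Step 4: replacing each $F_j$ by $G_J$ costs little.* Put

$$
\Sigma=\sum_{j=1}^Jd_j=G_0-G_J+J\varepsilon\ge0,\qquad Y=\sum_{i=1}^J(G_J-F_i).
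$$

By (11) and (13),

$$
Y\le\kappa\sum_i\omega_id_i+J\bar\varepsilon.
$$

The identity $G_J-F_i=Z_i/\mu-\sum_{j>i}d_j+(J-i)\varepsilon$ gives a second bound,

$$
Y\le\sum_i(\kappa-i+1)d_i+J^2\varepsilon.
$$

For $J\ge\max\{2,2\kappa\}$, average the two bounds, giving weight $2\kappa/J$ to the second. The coefficient of $d_i$ is at most

$$
\kappa\omega_i+\frac{2\kappa^2}{J}-\frac{2\kappa(i-1)}{J}.
$$

If $i-1\ge J/2$, this is at most $2\kappa^2/J$. Otherwise $\omega_i\le4(1+\nu)/J$. Since every $d_i\ge0$ and $1/\mu=O(1)$,

$$
Y\le O(1/J)\,\mu\Sigma+O(J\bar\varepsilon). \tag{14}
$$

*Step 5: the new profile.* For large $J$ we have $\omega_0\le1/2$. Since $Z_0/\mu\le\Sigma+G_J-F_0$, inequality (13) at $i=0$ gives $G_J-F_0\le2\omega_0\Sigma+2\bar\varepsilon$. Therefore

$$
\begin{aligned}
Z_0+\lambda(F_0-G_J)&=\mu(G_0-G_J)+(\mu-\lambda)(G_J-F_0)\\
&\le(1+2\omega_0)\mu\Sigma+\bar\varepsilon.
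\end{aligned}
$$

Insert this, (11) and (14) into (12) with $i=0$:

$$
\begin{aligned}
\mathbb E\|y_J-r\|^2\le{}&\|y_0-r\|^2+J\left(f(r)-G_J+O(\bar\varepsilon)\right)\\
&+\left(\alpha^2(1+\kappa)-1+O(1/J)\right)\mu\Sigma.
\end{aligned}
$$

We have $\alpha^2(1+\kappa)=\alpha^2/(1-\Gamma)<\alpha'^2$. As $\Sigma\ge0$, for large $J$ the last coefficient may be replaced by $\alpha'^2-1$. Now substitute

$$
\mu\Sigma=\|y_0-p\|^2+\mu(f(p)-G_J)+\mu J\varepsilon,
$$

and absorb the last term into $O(J\bar\varepsilon)$. By (10), $G_J\ge\mathbb E[f(p_J)+\|y_J-p_J\|^2/\mu]$. Finally, $\mu\le J/(1+\alpha')$ for large $J$. This proves (b). ∎

### Lemma 3

Put $c_l=B/t_l$. Then $\mathsf Gx=x-\sum_lc_l(x-P_lx)$ and $\sum_lc_l\le2B/t_1\le\eta L\le1$. So $f$ is convex and $L$-smooth, and $\mathsf G$ is a convex combination of nonexpansive maps that fix $0$.

Let $\mathsf G_l$ use only the first $l$ terms. It is also nonexpansive and fixes $0$. Since $\sum_{j>l}c_j\le2/(Bt_l)$,

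$$
\|\mathsf G^tx-\mathsf G_l^tx\|\le\frac{2t}{Bt_l}\|x\|.
$$

Let $x\in\mathcal K_{l-1}$, where $\mathcal K_0$ is the whole space. The segment from $x$ to $P_lx$ lies in all earlier cones, and $P_l$ is constant on it. Hence

$$
\mathsf G_l^tx=P_lx+(1-c_l)^t(x-P_lx).
$$

For integers $t\in[t_l/4,t_l]$, it follows that

$$
\|\mathsf G^tx-P_lx\|\le\left(e^{-B/4}+2/B\right)\|x\|\le6\|x\|/B.
$$

This settles $l=1$. For $l>1$, split $t\in[t_l/2,t_l]$ into $\lfloor t_{l-1}\rfloor$ steps and a remainder in $[t_l/4,t_l]$. Use induction on the first part. On the second, use nonexpansiveness and the last bound at $P_{l-1}\cdots P_1x$. ∎

### Lemma 4

Put $u=\sum_ca_ce_{I_c}$. It is nonnegative, has at most $n$ nonzero entries, and satisfies $\|u\|\ge\|a\|$. The negative part of $z$ is $(u-\|a\|_1\mathbf 1/N)_+$. Its distance from $u$ is at most $\sqrt n\,\|a\|_1/N\le n\|a\|/N$. Also $\|z\|\le\|a\|_1\le\sqrt n\,\|a\|$. ∎

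### Lemma 5

The maps $\Pi_0,\dots,\Pi_i$ and the perturbations of $Q_1,\dots,Q_i$ act separately on level-$i$ blocks, so $\mathcal E_v^0$ does too. We use induction on $i$.

For $i=0$, each wedge contains $ae$. Starting from $-ae$, each of the $M$ projections turns the point by $\pi/M$ and multiplies its norm by $\cos(\pi/M)$. The result is $\cos^M(\pi/M)\,ae$, as required.

Let $i\ge1$. From $ae$, all updates vanish, no noise is added, and $\Pi_i$ fixes the point.

Now start from $-ae$. We show that at the start of round $j\le H$, the model is a combination of sub-block heads whose coefficients are nonnegative below layer $j$ and zero above it. We also show that the negative part in layer $j$ has norm $\nu_j\ge\hat\Gamma_v^{\,j/2}a$. Both statements hold for $j=0$.

By induction on the level, child $c$ keeps every nonnegative coefficient. It replaces each negative coefficient $-t$ by a number at least $\hat\alpha_ct$. Its update therefore has norm at least $(1+\hat\alpha_c)\nu_j$. After averaging, layer $j$ is nonnegative and has norm at least $\nu_j\sum_cw_c\hat\alpha_c$. If $j<H$, Lemma 4 applied to the noise in layer $j+1$ gives $\nu_{j+1}\ge\hat\Gamma_v^{1/2}\nu_j$. This proves both statements.

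After round $H$, the model is a nonnegative combination of sub-block heads, with norm at least $\hat\alpha_va/\chi$. The projections $P_1,\dots,P_{iM}$ fix it.

Consider the next $M$ projections. Projection onto a circular cone about $e$ either fixes a point or turns it toward $e$ in the plane they span. Here the turn is at most $\pi/(2M)$. The result is a nonnegative combination of the point and $e$, so it is also the projection onto the corresponding $\mathcal K_{iM+j}$. The last projection lands on the ray through $e$. Altogether, the norm is multiplied by at least $\cos^M(\pi/(2M))\ge\chi$. Hence $a'\ge\hat\alpha_va$. ∎
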